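# Overfitting by Noisy Memorization: A Short Proof of the Sharp Price of Choosing Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prompt chosen on a data store can score better on that store than on fresh data. Li and Long proved that the worst-case expected gap has order $\sqrt{\kappa/k}$ when the choice uses $\kappa$ nats and the score averages $k$ examples. They also found the exact constant for $\log k\ll\kappa\ll k$. We give a short, self-contained proof of this result. The upper bound is the classical change of measure. The simplification is in the matching lower bound, where we replace the search over prompts by a table that memorizes random labels through noise. Its gap and its capacity have closed forms, so the proof needs no binomial tail estimate and no analysis of a maximum. One calculation gives the universal constant $2/3$, against the upper constant $1/\sqrt2$, and the exact constant whenever $\kappa=o(k)$. The same likelihood ratio also gives a short proof for the original deterministic pipeline.

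## 1 Introduction

The sharp price of adaptive prompt selection has two halves [8, Theorems 4.1 and 4.4]. For losses in $[0,1]$, no pipeline of capacity $\kappa$ has expected gap above $\sqrt{\kappa/(2k)}$, and some pipeline nearly reaches this value. The first half takes a few lines. Most of the work is in the second.

That work comes from the choice of example. Keeping the best of $e^\kappa$ prompts makes the capacity easy to bound, but the gap becomes an extreme order statistic. Li and Long control it with two separate binomial estimates, one for the rate and another for the constant.

*Is there a worst-case pipeline whose gap and capacity can both be computed?*

We prescribe the gap directly. The pipeline stores each observed label in a table, correctly with probability $(1+\theta)/2$. Apart from rare collisions, the expected gap is $\theta/2$, and the capacity is that of $k$ binary symmetric channels, about $k\theta^2/2$. Eliminating $\theta$ gives $\sqrt{\kappa/(2k)}$.

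| Lower-bound proof | Random object | Ingredients | Conclusion |
|---|---|---|---|
| Li and Long [8, Lemma D.11] | maximum of Rademacher averages | cited reverse Chernoff bound, parity and rounding, symmetry | rate |
| Li and Long [8, Lemmas D.12, D.15] | the same maximum | method of types, entropy bound, Cauchy–Schwarz | constant for $\log k\ll\kappa\ll k$ |
| Orabona and Pál [10] | the same maximum | McKay's tail bound, Mills ratio, Stirling's formula | constant, with an additive error |
| This paper, Theorem 4.3 | one average of biased signs | its mean and variance, entropy bound | rate and constant together |

Table 1: What each proof of sharpness uses.

**Contributions.** First, we prove the lower bound of [8] by direct computation, with a better constant and a wider range (Theorem 4.3 and Corollary 4.4). Second, we show that the same likelihood ratio handles deterministic selection among at most $e^\kappa$ prompts, again without binomial estimates (Proposition 4.5). We prove the upper bounds in full as well. Their proofs are streamlined versions of known arguments, and we claim no new idea for them.

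Section 3 fixes notation, Section 4 states the bounds, and Appendix A proves them. No result of [8] is used in a proof.

## 2 Related work

**Information-theoretic generalization.** The mutual-information upper bound is due to Russo and Zou [12] and Xu and Raginsky [16], who use the Donsker–Varadhan formula. Hellström and Durisi [6] derive it from an exponential inequality for the information density, which is the closest argument to the one below. Transfer through approximate max-information is due to Dwork et al. [5]. Li and Long [8] extend these bounds to transcripts that also choose the scored indices. We use the numbering of their conference version.

**Sharpness and the winner's curse.** Russo and Zou observe asymptotic sharpness for Gaussian maxima, where the losses are unbounded. Bassily et al. [1] use VC lower bounds to show sharpness of the rate in their sample-complexity bound. Rodríguez-Gálvez et al. [11, Appendix 4.B] give a one-bit example that is tight up to a constant. For Rademacher maxima, Orabona and Pál [10] prove a non-asymptotic bound with the optimal leading constant, and Chang [3] gives explicit constants for the maximum of absolute values.

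**Noisy channels.** The parts of our construction are classical. The label noise is Warner's randomized response [15] and Shannon's optimal test channel for a binary source [14]. Random labels on a large domain are the usual no-free-lunch example [13]. Masiha et al. [9] connect generalization under an information constraint to rate–distortion theory. Here the large domain lets a single loss function act on each example through its own copy of the channel.

## 3 Setup

We work in the model of [8], with standard Borel spaces and natural logarithms. Given a query $U=u$, the store is $S=(Z_1,\dots,Z_n)\sim P_u^n$. A *pipeline* is a stochastic kernel $K_u(dt\mid s)$ that produces a transcript $T$. A transcript $t$ measurably determines a loss $\ell_t$ and distinct indices $i_1(t),\dots,i_k(t)$. The risk and the *gap* are

$$L_u(t)=\mathbb E_{Z\sim P_u}\ell_t(Z),\qquad G=L_U(T)-\frac1k\sum_{j=1}^k\ell_T(Z_{i_j(T)}).$$

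**Definition 3.1 (Ghost law and capacity).** Let $Q$ be the law of $(U,S,T)$. The *ghost law* $\bar Q$ keeps the law of $(U,T)$ and redraws $S\sim P_U^n$, independently of $T$ given $U$. Write $\bar{\mathbb E}$ for expectation under $\bar Q$, and $Q_u,\bar Q_u$ for the two laws given $U=u$. The *capacity* is

$$\mathrm I(T;S\mid U)=\bar{\mathbb E}[r\log r],\qquad r=dQ/d\bar Q,$$

and it is infinite if the density does not exist. The notation $I_\infty^\beta(T;S\mid U)\le\kappa$ means that $Q_u(E)\le e^\kappa\bar Q_u(E)+\beta$ for almost every $u$ and every event $E$.

**Definition 3.2 (Sub-Gaussian losses).** For $\sigma>0$, the losses are $\sigma^2$-sub-Gaussian if

$$\mathbb E_{Z\sim P_u}\,e^{\lambda(\ell_t(Z)-L_u(t))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }u,\ t\text{ and }\lambda\in\mathbb R.$$

In the lower bounds $U$ is constant and is omitted. These bounds are expressed through

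$$\theta(x):=\sqrt{1-e^{-2x/k}},\qquad x\ge0.$$

## 4 Main bounds

### 4.1 Expected gap

**Theorem 4.1 (Upper bound [8, Theorem 4.1]).** *With $\sigma^2$-sub-Gaussian losses, every pipeline obeys*

$$|\mathbb E G|\le\sqrt{\frac{2\sigma^2}{k}\,\mathrm I(T;S\mid U)}.$$

*One may take $\sigma^2=1/4$ when the losses lie in $[0,1]$.*

*Proof idea.* Integrate the inequality $1+x\le e^x$ once, over the query, the store and the transcript together (Appendix A.1).

### 4.2 High-probability gap

**Theorem 4.2 (Tail bound [8, Theorem 4.2]).** *Let the losses be $\sigma^2$-sub-Gaussian, let $I_\infty^\beta(T;S\mid U)\le\kappa$, and let $\delta\in(0,1)$. For either choice of sign,*

$$\mathbb P\Big(\pm G>\sqrt{2\sigma^2(\kappa+\log(1/\delta))/k}\Big)\le\beta+\delta.$$

### 4.3 Sharpness

**Theorem 4.3 (Noisy memorization).** *Let $n\ge k\ge1$, $\kappa>0$ and $\eta\in(0,1)$. There are a distribution, a finite class of prompts with losses in $\{0,1\}$, and a pipeline with $\mathrm I(T;S)\le\kappa$, such that*

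$$\mathbb EG\ge(1-\eta)\frac{\theta(\kappa)}2,\qquad
\mathbb P\Big(G\le(1-\epsilon)\frac{\theta(\kappa)}2\Big)\le\eta+\frac1{2\kappa\epsilon^2}\quad\text{for every }\epsilon>0.$$

*Proof idea.* The proof of Theorem 4.1 suggests making $\log r$ an affine function of the gap. Copying each label through independent noise does this, and it also makes the scored losses independent (Appendix A.2).

The next statement contains Theorem 4.4 of [8].

**Corollary 4.4 (Sharp price).** *The pipeline of Theorem 4.3 with $\eta=k^{-2}$ has the following properties.*

1. *If $1\le\kappa\le k/16$, then $\mathbb EG\ge\frac23\sqrt{\kappa/k}$.*
2. *If $k\to\infty$ and $\kappa=o(k)$, then $\mathbb EG\ge(1-o(1))\sqrt{\kappa/(2k)}$.*
3. *If in addition $\kappa\to\infty$, then $G>(1-o(1))\sqrt{\kappa/(2k)}$ with probability tending to one.*

Parts 2 and 3 do not need the hypothesis $\log k=o(\kappa)$. In part 1, the extended version of [8] has a constant of about $0.017$, and Theorem 4.1 rules out any constant above $1/\sqrt2\approx0.707$.

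### 4.4 Deterministic selection

The memorizer is randomized. Its transcript is the table, which fixes both the predictor and its score. As with Gibbs retrieval in [8], the coins used to sample the transcript are not part of it. One might instead require that every coin be logged, or that there be at most $e^\kappa$ prompts. The original pipeline of [8] meets both requirements, and the memorizer's likelihood ratio also shortens its analysis.

**Proposition 4.5 (Best of $N$).** *Let $n\ge k\ge1$, $\kappa\ge1$ and $N=\lfloor e^\kappa\rfloor$. Let $Z$ be uniform on $\{\pm1\}^N$, and let $\ell_j(z)=(1-z_j)/2$. Output the first prompt with least loss on $Z_1,\dots,Z_k$, and score it on these items. Then $\mathrm I(T;S)\le\kappa$, and*

$$\mathbb EG\ge\max\Big\{\frac{\theta(\kappa)}{30},\ \frac{\theta(\kappa)}2-\frac3{\sqrt k}\Big\},\qquad
\mathbb P\Big(G<\frac{\theta(\kappa)}2-\frac{2+\log\kappa}{\sqrt{2k}}\Big)\le e^{-\kappa/4}.$$

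*Hence this pipeline satisfies part 1 of Corollary 4.4 with constant $0.045$, and parts 2 and 3 whenever $\kappa\to\infty$ and $\kappa=o(k)$.*

## 5 Conclusion

The price $\sqrt{\kappa/(2k)}$ is asymptotically attained by spending about $\kappa/k$ nats on each scored example separately. For such a pipeline, sharpness reduces to the mean, variance and entropy of one biased sign.

## References

[1] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. In *Algorithmic Learning Theory*, 2018.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[3] W. Chang. Notes on constants for maxima of Rademacher averages. arXiv:2606.30411, 2026.

[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*, 2015.

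[6] F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] X. Li and J. Long. The price of choosing examples: Context overfitting in adaptive in-context learning. In *Advances in Neural Information Processing Systems*, 2026. Extended version: arXiv:2611.21251.

[9] M. S. Masiha, A. Gohari, M. H. Yassaee, and M. R. Aref. Learning under distribution mismatch and model misspecification. In *IEEE International Symposium on Information Theory*, 2021.

[10] F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

[11] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund. An information-theoretic approach to generalization theory. arXiv:2408.13275, 2024.

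[12] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[14] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, 142–163, 1959.

[15] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60:63–69, 1965.

[16] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *Advances in Neural Information Processing Systems*, 2017.

## A Proofs

### A.1 Proof of Theorems 4.1 and 4.2

Put $v=\sigma^2/k$ and $f=\lambda G-\lambda^2v/2$. Under the ghost law, given $(U,T)$, the $k$ scored items are independent. Multiplying their moment bounds gives

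$$\bar{\mathbb E}[e^f\mid U]\le1.\tag{1}$$

For Theorem 4.1 we may assume that $\mathrm I:=\mathrm I(T;S\mid U)$ is finite. The inequality $1+x\le e^x$ at $x=f-\log r$ gives

$$rf\le r\log r-r+e^f,$$

which also holds where $r=0$. The right side is $\bar Q$-integrable, so the cases $\lambda=\pm1$ show that $\mathbb E|G|<\infty$. Integrating and using (1) yields

$$\lambda\,\mathbb EG-\lambda^2v/2\le\mathrm I.$$

At $\lambda=\mathbb EG/v$ this reads $(\mathbb EG)^2\le2v\,\mathrm I$.

For a loss in $[0,1]$, the centered log-moment generating function and its derivative vanish at zero. Its second derivative is the variance of the loss under a tilted law, which is at most $1/4$. Thus $\sigma^2=1/4$ is valid.

For Theorem 4.2, let $a=\sqrt{2v(\kappa+\log(1/\delta))}$. Markov's inequality and (1) at $\lambda=\pm a/v$ give $\bar Q_u(\pm G>a)\le e^{-a^2/(2v)}=\delta e^{-\kappa}$. Therefore $Q_u(\pm G>a)\le\delta+\beta$, and we average over $u$. ∎

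### A.2 Proof of Theorem 4.3

Write $\theta=\theta(\kappa)$ and $m=\lceil k^2/\eta\rceil$. An item is an address and a label, $Z=(A,Y)$, uniform on $[m]\times\{\pm1\}$. A prompt is a table $t\in\{\pm1\}^m$, with loss $\ell_t(a,y)=(1-y\,t(a))/2$ and scored indices $1,\dots,k$. Every table has risk $1/2$, so

$$G=\frac1{2k}\sum_{i=1}^k\xi_i,\qquad \xi_i:=Y_i\,T(A_i).$$

Let $D$ be the event that $A_1,\dots,A_k$ are distinct. Its probability is $p\ge1-\binom k2/m\ge1-\eta$.

Given the store, the pipeline draws the entries of $T$ independently. On $D$, the entry $T(A_i)$ equals $Y_i$ with probability $(1+\theta)/2$ for each $i\le k$, and the remaining entries are fair signs. Off $D$, all entries are fair signs. That is,

$$K(t\mid s)=2^{-m}\prod_{i=1}^k\big(1+\theta y_i\,t(a_i)\big)\ \text{ on }D,\qquad K(t\mid s)=2^{-m}\ \text{ off }D.$$

Averaging over the labels shows that $T$ is uniform. Hence $r=\prod_i(1+\theta\xi_i)$ on $D$, and $r=1$ off $D$. Given $D$, the $\xi_i$ are independent signs of mean $\theta$, and off $D$ they have mean zero. Consequently

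$$\mathbb EG=\frac{p\,\theta}2,\qquad \mathrm I(T;S)=\mathbb E\log r=p\,k\,\varphi(\theta),$$

where $\varphi(b):=\frac{1+b}2\log(1+b)+\frac{1-b}2\log(1-b)$.

On $[0,1)$ we have $\varphi'(b)=b+b^3/3+b^5/5+\cdots\le b/(1-b^2)$. Integrating from zero gives $\varphi(b)\le-\frac12\log(1-b^2)$, or equivalently

$$k\,\varphi(\theta(x))\le x\qquad\text{for all }x\ge0.\tag{2}$$

Thus $\mathrm I(T;S)\le\kappa$. Finally, Chebyshev's inequality given $D$ yields

$$\mathbb P\Big(G\le(1-\epsilon)\frac\theta2\Big)\le\eta+\frac{1-\theta^2}{k\theta^2\epsilon^2}\le\eta+\frac1{2\kappa\epsilon^2},$$

because $\theta^2/(1-\theta^2)=e^{2\kappa/k}-1\ge2\kappa/k$. ∎

### A.3 Proof of Corollary 4.4

Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,

$$\frac{\theta(\kappa)}2\ge\sqrt{1-\frac\kappa k}\,\sqrt{\frac\kappa{2k}}\qquad\text{for }\kappa\le k.\tag{3}$$

In part 1 we have $k\ge16$, so the constant is at least $\frac{255}{256}\sqrt{15/32}>\frac23$. Part 2 follows from (3) and $\eta\to0$. For part 3, take $\epsilon=\kappa^{-1/4}$. ∎

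### A.4 Proof of Proposition 4.5

The capacity is at most $H(T)\le\log N\le\kappa$. Let $X_j$ be the average of coordinate $j$ over the scored items. The $X_j$ are independent, and $G=M/2$ with $M=\max_jX_j$. Put $h=\sqrt{2/k}$.

**One prompt.** We claim that

$$\mathbb P\big(X_1\ge\theta(x)-2h\big)\ge\tfrac12e^{-x}\qquad\text{for all }x\ge0.\tag{4}$$

Let $b=\theta(x)-h$. If $b\le0$, the claim follows from the symmetry of $X_1$. Otherwise, reweight the $k$ signs $\xi_i$ that form $X_1$ by the memorizer's density $w=\prod_i(1+b\xi_i)$. They become independent signs of mean $b$. By Chebyshev's inequality, the event $E=\{|X_1-b|\le h\}$ then has $\mathbb E[w\mathbf 1_E]\ge1/2$.

Counting the positive signs gives the identity below. Since $\varphi$ is increasing and convex, (2) shows that on $E$

$$\log w=k\big[\varphi(b)+\varphi'(b)(X_1-b)\big]\le k\,\varphi(b+h)\le x.$$

So $\mathbb P(E)\ge e^{-x}/2$, which proves (4).

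**The winner.** The function $\theta$ is concave, with $\theta(0)=0$ and $\theta(\kappa)\le h\sqrt\kappa\le h\kappa$. Hence $\theta(\kappa-y)\ge\theta(\kappa)-hy$ for $0\le y\le\kappa$. Apply (4) at $x=\kappa-y$, and use independence and $N\ge e^\kappa/2$, to get

$$\mathbb P\big(M<\theta(\kappa)-(2+y)h\big)\le\exp(-e^y/4).\tag{5}$$

The choice $y=\log\kappa$ is the stated tail bound.

With $M_+=\max(M,0)$ in place of $M$, (5) holds for all $y\ge0$, because the threshold is negative when $y>\kappa$. Its right side is at most $(4/e)e^{-y}$, so integration gives $\mathbb EM_+\ge\theta(\kappa)-(2+4/e)h$. The negative part of $M$ is at most that of $X_1$, whose mean is $\frac12\mathbb E|X_1|\le h/2$. Therefore

$$\mathbb EM\ge\theta(\kappa)-4h,\tag{6}$$

and so $\mathbb EG\ge\theta(\kappa)/2-3/\sqrt k$.

Finally, $N\ge2$, and $W=X_1-X_2$ has $\mathbb EW^2=h^2$ and $\mathbb EW^4\le3h^4$. By Hölder's inequality,

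$$\mathbb EM\ge\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\frac h{2\sqrt3}.$$

Together with (6), this gives $\theta(\kappa)\le(1+8\sqrt3)\,\mathbb EM\le30\,\mathbb EG$. The last sentence of the proposition follows from (3), since $\sqrt{15/8}/30>0.045$ and $2+\log\kappa=o(\sqrt\kappa)$. ∎

## B Scope and Relation to Existing Proofs

**Provenance of each step.** The pointwise inequality in Appendix A.1 is the usual one behind the variational formula for entropy [2], and the value $\sigma^2=1/4$ is Hoeffding's lemma [7]. Inequality (4) uses the tilting method from the lower bound in Cramér's theorem [4], and the fourth-moment step is Littlewood's proof of Khintchine's inequality. The leading constant for the mean in Proposition 4.5 also follows from [10]. Our contribution is the use of the memorizer as an extremal pipeline, and the short proofs that result.

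**What is covered.** Appendices A.1–A.3 prove Theorems 4.1, 4.2 and 4.4 of [8] at full strength. Appendix A.4 is needed only if one also asks for a deterministic pipeline with at most $e^\kappa$ outputs. That pipeline has maximal leakage at most $\kappa$ as well, which is the additional capacity measure in the extended version of [8].
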